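# Partial Monitoring with an Unknown Game: A Classification of Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite partial monitoring game with known losses and feedback has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$. We determine what happens when the learner knows only a finite list that contains the true game. Standard model selection methods do not apply, because the learner never observes its loss. We give an elimination algorithm that is minimax optimal for every such list, up to logarithmic factors and constants depending on the list, against both stochastic and adaptive opponents. The optimal regret is $\tilde\Theta(T^\alpha)$ for a rational $\alpha$. The exponents above $1/2$ are exactly

$$1,\quad \tfrac23,\quad \tfrac47,\quad \tfrac8{15},\quad\dots,\quad \tfrac{2^m}{2^{m+1}-1},\quad\dots$$

and two candidate games suffice to produce each of them. The same analysis applies to Rustichini's regret in finite games against an adaptive opponent. Its exponents above $1/2$ form the same sequence with the first term removed.

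## 1 Introduction

Partial monitoring models sequential decisions whose cost is not observed. A seller learns whether a price was accepted, but not what the customer would have paid. A classifier learns whether it was right only by paying for a label. The central result of the area is a classification theorem: every finite game has minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [2, 11, 12].

This theorem assumes that the learner knows how outcomes determine losses and feedback. Often it has several competing descriptions, such as different models of customer behavior or of a noisy annotator. In bandit problems, one can run a learner for each description and compare their losses [1, 15]. In partial monitoring, these losses are hidden. Moreover, an action that separates two candidates may be free under one and expensive under the other. The learner may then have to explore just to find out whether it can afford to explore.

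We determine the resulting minimax rate for every finite list of finite games. Our **contributions** are as follows.

- We identify a quantity $\rho_T$ that characterizes the minimax regret, and give an algorithm, Budgeted Elimination, that attains it up to logarithmic factors. Stochastic and adaptive opponents have the same regret exponent.
- We prove that this exponent is rational, and that any value above $1/2$ has the form $\alpha_m:=2^m/(2^{m+1}-1)$.
- For every $m\ge1$, we construct two games that each have zero regret on their own and together have regret $\tilde\Theta(T^{\alpha_m})$.
- We obtain the corresponding classification for Rustichini's regret. There, the rate $T^{4/7}$ was known to occur [10], but to our knowledge the set of possible rates was undetermined.

## 2 Related Work

**Classification of partial monitoring games.** The four-class theorem is due to Bartók et al. [2] and Lattimore and Szepesvári [11]. Kirschner et al. [8] treat linear games with convex parameter sets. A list of candidates gives a union of convex sets, which these results do not cover. Decision-estimation coefficients provide general bounds for adversarial problems [6], including adversaries with an unknown constraint [4]. For hidden losses, the upper and lower bounds from such coefficients can differ polynomially [5].

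**Rustichini's regret.** Rustichini [17] introduced a weaker benchmark that is attainable in every finite game. Its worst-case rate is $T^{2/3}$ [9, 16]. Lattimore [10] characterized the exponent through an information ratio and found a finite game with exponent $4/7=\alpha_2$. Our examples extend that phenomenon to every depth, and our classification shows that nothing else occurs above $1/2$.

**Model selection.** Corralling [1] and regret balancing [15] require observed losses. Margraf et al. [14], building on the elimination method of Ziomek et al. [18], handle an unobserved risk objective. They bound it by the most pessimistic surviving model and charge the regret to disagreement between survivors at the query. We use the same principle, in a setting where the disagreement may be visible only through other, costly actions. We also use exploration by optimization [12, 6] and logarithmic potentials with corrections at doubling times [1, 13].

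## 3 Partial Monitoring

There are $K$ actions and a finite symbol set $\mathcal Y$. A *game* consists of a finite outcome set $Z$, a loss $L:[K]\times Z\to[0,1]$, and a feedback kernel $S(\cdot\mid a,z)$ on $\mathcal Y$ [3]. Classical feedback matrices are deterministic kernels. We extend $L$ and $S$ linearly to distributions over actions and outcomes.

The learner knows $T\ge4$ and $N$ candidate games $(Z_c,L_c,S_c)$. The opponent secretly fixes one index $c$. In round $t$, the two simultaneously choose an action $a_t$ and an outcome $z_t\in Z_c$. The learner observes only $y_t\sim S_c(\cdot\mid a_t,z_t)$. The opponent may use all past actions, outcomes and symbols. The adversarial minimax regret is

$$R_T^{\rm adv}=\inf_{\rm learner}\ \sup_{\rm opponent}\ \mathbb E\Big[\sum_{t=1}^T L_c(a_t,z_t)-\min_b\sum_{t=1}^T L_c(b,z_t)\Big].$$

A *world* is a pair $\theta=(c,x)$, where $x$ is a distribution on $Z_c$. Its symbol laws and gaps are

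$$P_a^\theta=S_c(\cdot\mid a,x),\qquad \Delta_a(\theta)=L_c(a,x)-\min_bL_c(b,x).$$

In the stochastic problem, outcomes are i.i.d. from an unknown world, and $R_T^{\rm iid}=\inf\sup_\theta\mathbb E\sum_t\Delta_{a_t}(\theta)$. By Jensen's inequality, $R_T^{\rm iid}\le R_T^{\rm adv}$.

We write $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. The notation $\tilde\Theta$ hides powers of $\log T$ and constants that depend on the games.

## 4 Partial Monitoring with an Unknown Game

For a nonempty finite set $\mathcal W$ of worlds, define the *disagreement* at action $a$ by

$$d_a(\mathcal W)=\max_{\theta,\theta'\in\mathcal W}h^2(P_a^\theta,P_a^{\theta'}).$$

Action $a$ can be played about $1/(d_a+1/T)$ times before it separates two of these worlds or time runs out. We multiply this count by the action's most pessimistic gap and set

$$\rho_T=\sup_{\mathcal W}\ \min_a\ \frac{\max_{\theta\in\mathcal W}\Delta_a(\theta)}{d_a(\mathcal W)+1/T}.\tag{1}$$

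Keeping only one maximizing world $\theta^a$ for each action can only reduce disagreement. Hence also

$$\rho_T=\sup_{\theta^1,\dots,\theta^K}\ \min_a\ \frac{\Delta_a(\theta^a)}{d_a(\{\theta^1,\dots,\theta^K\})+1/T}.\tag{2}$$

### 4.1 Proposed algorithm

**Comparators and budgets.** A *comparator* is a pair $j=(c,b)$ of a candidate and an action, so there are $J=NK$ comparators. Write $Z_j=Z_c$, $S_j=S_c$, and

$$r_j(a,z)=L_c(a,z)-L_c(b,z).$$

Each comparator has a budget $D_j$, from which the algorithm pays for its regret against $j$. The parameters are

$$\ell=\lceil\log_2T\rceil,\qquad \kappa=1+8\ln(J\ell T),\qquad \eta=1+32\kappa J^2\rho_T.$$

**Actions and transfers.** After each observation, the algorithm transfers log-budget between comparators. It chooses the transfers together with the action distribution, so that each comparator's expected payment covers the regret against it whenever its candidate is true.

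**Lemma 1 (Feasible transfers).** *Let $\mathcal J$ be a nonempty set of comparators with budgets $D_j\ge\eta$. There exist an action distribution $\pi$ and numbers $u_j(a,y)$ with $|u_j|\le1/(2\kappa)$ and $\sum_{j\in\mathcal J}u_j(a,y)=0$ such that, for every $j\in\mathcal J$ and $z\in Z_j$,*

$$r_j(\pi,z)\le D_j\Big(\mathbb E_{a\sim\pi,\ y\sim S_j(\cdot\mid a,z)}\big[u_j(a,y)-\kappa u_j(a,y)^2\big]+\frac1T\Big).\tag{3}$$

These constraints are convex in the variables $\pi_a$ and $\pi_au_j(a,y)$.

**Elimination criteria.** A comparator is eliminated once its budget is large enough to pay for all remaining rounds. A large budget also produces large estimation errors. We therefore give each budget a cap $M_j$ and withhold part of the budget whenever the cap is raised.

> **Algorithm 1: Budgeted Elimination**
>
> Let $\mathcal J$ contain all comparators. Set $D_j=\eta$ and $M_j=2\eta$. For $t=1,\dots,T$:
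>
> 1. Find $(\pi_t,u)$ as in Lemma 1.
> 2. Play $a_t\sim\pi_t$ and observe $y_t$.
> 3. For each $j\in\mathcal J$, set $D_j\leftarrow D_j\big(e^{-u_j(a_t,y_t)}-1/T\big)$. Then apply whichever of the following cases holds.
>    - **Top up.** If $D_j<\eta$, set $D_j\leftarrow\eta$.
>    - **Reset.** If $D_j>M_j$ and $M_j<2^\ell\eta$, set $D_j\leftarrow M_j/2$ and then $M_j\leftarrow2M_j$.
>    - **Eliminate.** If $D_j>M_j=2^\ell\eta$, remove $j$ from $\mathcal J$.

Every survivor begins each round with $\eta\le D_j\le M_j$. Since the transfers sum to zero, some budget decreases in the multiplicative update, so $\mathcal J$ never becomes empty.

### 4.2 Regret guarantee

**Theorem 2 (Minimax regret).** *For every list of candidates,*

$$\frac{\rho_T}{16K^3}\ \le\ R_T^{\rm iid}\ \le\ R_T^{\rm adv}\ \le\ 5J\ell\eta+1=O\big(J^3\log^2(JT)\,(1+\rho_T)\big).$$

*Algorithm 1 attains the upper bound.*

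It remains to determine how $\rho_T$ can grow.

**Theorem 3 (Classification).** *For every list of candidates, there is a rational $\alpha\in[0,1]$ with $1+\rho_T=\Theta(T^\alpha)$. Consequently, $1+R_T^{\rm iid}$ and $1+R_T^{\rm adv}$ are both $\tilde\Theta(T^\alpha)$. If $\alpha>1/2$, then*

$$\alpha=\alpha_m=\frac{2^m}{2^{m+1}-1}\quad\text{for some integer }m\ge0.$$

The proof obtains $\alpha$ from finitely many linear programs. In particular, $\alpha$ is computable when the games have rational entries.

Exponents above $1/2$ require hidden losses. To see this, suppose that the symbol is the incurred loss. Given $\mathcal W$, choose the action and world with the smallest mean loss. In every world of $\mathcal W$, the gap of that action is at most the range of its mean loss over $\mathcal W$, which is at most $\sqrt{d_a(\mathcal W)}$. Thus $\rho_T\le\sqrt T/2$.

### 4.3 Rustichini's regret

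Now consider one known game $(Z,L,S)$. Write $x\equiv x'$ if the outcome distributions $x$ and $x'$ give the same symbol law under every action. Define

$$\bar L(\pi,x)=\max_{x'\equiv x}L(\pi,x'),\qquad V(x)=\min_\pi\bar L(\pi,x).$$

Rustichini's regret is $\mathbb E[\sum_tL(a_t,z_t)-T\,V(\bar z)]$, where $\bar z$ is the empirical outcome distribution. Let $R_T^{\rm Rus}$ be its minimax value against the adaptive opponent of Section 3.

**Theorem 4 (Classification of Rustichini's regret).** *For every finite game, $1+R_T^{\rm Rus}=\tilde\Theta(T^\alpha)$ for a rational $\alpha\in[0,2/3]$. If $\alpha>1/2$, then $\alpha=\alpha_m$ for some $m\ge1$.*

The two problems are connected because $\bar L(\pi,\cdot)$ is piecewise linear. Its linear pieces play the role of candidate games.

## 5 Examples

The exponents $1$ and $1/2$ already occur for a single known game. We now realize every $\alpha_m$ with $m\ge1$, using deterministic feedback.

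**A chain of tests.** An outcome consists of bits $z_k^+,z_k^-$ for $k=1,\dots,m$. The actions are $(k,+)$ and $(k,-)$ for $k=0,\dots,m$, with losses

$$L^0\big((0,\pm),z\big)=1,\qquad L^0\big((k,\pm),z\big)=\big[\pm(z_k^+-z_k^-)\big]_+\quad(k\ge1).$$

For $k<m$, action $(k,\pm)$ reveals the bit $z_{k+1}^\pm$. The actions $(m,\pm)$ reveal nothing. Thus the price of each level of actions can be learned only at the preceding level.

**Proposition 5 (All exponents occur).**

1. *Let the two candidates restrict outcomes to $z^+\ge z^-$ and to $z^+\le z^-$, coordinatewise. Each alone has zero regret, but together they have $\rho_T=\Theta(T^{\alpha_m})$.*
2. *The single game with unrestricted outcomes and loss*
$$L(a,z)=\frac{L^0(a,z)+m-\sum_k|z_k^+-z_k^-|}{m+1}$$
*has $R_T^{\rm Rus}=\tilde\Theta(T^{\alpha_m})$.*
3. *The two candidates with loss $L^0$ that restrict outcomes to $z^-=0$ and to $z^+=0$ have $\rho_T=\Theta(T^{1/(m+1)})$.*

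Part 3 shows that model selection also creates infinitely many exponents below $1/2$.

## 6 Conclusion

The four-class theorem depends on knowing the game. With two candidates, an infinite sequence of rates appears between $\sqrt T$ and $T^{2/3}$. We showed that this sequence is exhaustive for every finite list, that one algorithm attains all these rates, and that the same sequence governs Rustichini's regret.

**Limitations and future work.** Our upper and lower bounds differ by two logarithmic factors and a polynomial in $N$ and $K$. We determine the exponent of each individual problem, but do not give a closed description of all values that occur below $1/2$. Finally, the general lower bound in Theorem 4 uses an adaptive opponent. We do not claim it for oblivious opponents.

# Appendix

## A Proofs

The upper bound uses only two properties of the comparators:

- **(P1)** Every distribution $x$ on $Z_j$ defines a world $\theta$ with $P_a^\theta=S_j(\cdot\mid a,x)$ and $r_j(a,x)\le\Delta_a(\theta)$ for all $a$.
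- **(P2)** $r_j(a,z)\le1$ for all $a$ and $z$.

The lower bound uses only nonnegativity of the gaps. We reuse both arguments in this generality for Theorem 4.

### A.1 Proof of Lemma 1

Consider an auxiliary zero-sum game. The minimizer chooses an action $a$ and functions $u_j:\mathcal Y\to[-1/(2\kappa),1/(2\kappa)]$ that sum to zero. The maximizer chooses $j\in\mathcal J$ and $z\in Z_j$. The payoff is

$$\frac{r_j(a,z)}{D_j}-\sum_yS_j(y\mid a,z)\big(u_j(y)-\kappa u_j(y)^2\big).$$

The payoff is continuous, the minimizer's set is compact, and the maximizer's set is finite. By the minimax theorem, it suffices to answer each mixed strategy of the maximizer with expected payoff at most $1/T$. Indeed, we then obtain a mixture of pairs $(a,u)$ with payoff at most $1/T$ against every $(j,z)$. Replacing $u$ by its conditional mean given $a$ cannot increase the payoff, by convexity. This gives (3).

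Fix a mixed strategy of the maximizer. Let $w_j$ be the probability of $j$, and let $x_j$ be the conditional outcome distribution, chosen arbitrarily if $w_j=0$. Let $\theta_j$ be the corresponding world. Apply (1) to these worlds. By (P1) and $D_j\ge\eta$, some action $a$ satisfies

$$\sum_j\frac{w_jr_j(a,x_j)}{D_j}\le\frac{\rho_T}{\eta}\Big(d_a+\frac1T\Big).\tag{4}$$

Put $n=|\mathcal J|$ and

$$\mu_j(y)=w_jP_a^{\theta_j}(y),\qquad \bar\mu=\frac1n\sum_j\mu_j,\qquad u_j=\frac{\mu_j-\bar\mu}{2\kappa n\bar\mu},\qquad \chi=\sum_{j,y}\frac{(\mu_j(y)-\bar\mu(y))^2}{\bar\mu(y)},$$

with $0/0=0$. The $u_j$ sum to zero. Since $0\le\mu_j\le n\bar\mu$, they also satisfy $|u_j|\le1/(2\kappa)$. The same two facts give

$$\sum_{j,y}\mu_ju_j=\frac{\chi}{2\kappa n},\qquad \kappa\sum_{j,y}\mu_ju_j^2\le\frac{\chi}{4\kappa n}.\tag{5}$$

We next compare $\chi$ with $d_a$. Let $\epsilon_j=\|\sqrt{\mu_j}-\sqrt{\bar\mu}\|_2$. A termwise comparison gives $\sum_j\epsilon_j^2\le\chi$. The reverse triangle inequality gives $|\sqrt{w_j}-1/\sqrt n|\le\epsilon_j$, and hence

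$$\big\|\sqrt{P_a^{\theta_j}/n}-\sqrt{\bar\mu}\big\|_2\le2\epsilon_j.$$

For $j\ne k$, it follows that $h^2(P_a^{\theta_j},P_a^{\theta_k})\le8n(\epsilon_j^2+\epsilon_k^2)$. Thus $d_a\le8n\chi$.

By (4) and (5), the expected payoff is at most

$$\frac{\rho_T}{\eta}\Big(d_a+\frac1T\Big)-\frac{d_a}{32\kappa n^2}\le\frac1T,$$

because $\rho_T/\eta\le1/(32\kappa J^2)$. ∎

### A.2 Proof of Theorem 2

Steps 1–3 prove the upper bound, and Step 4 proves the lower bound.

**Step 1: The total top-up is small.** Freeze each budget when its comparator is eliminated, and define $\Phi=\sum_j\ln(D_j/\eta)$. Initially $\Phi=0$. Since $|u_j|\le1/2$, all budgets stay below $2^{\ell+1}\eta$. Hence $\Phi\le J(\ell+1)\ln2$ at the end.

The potential changes in three ways.

- Since the transfers sum to zero, the multiplicative updates in one round change $\Phi$ by $\sum_{j\in\mathcal J}\ln(1-e^{u_j}/T)\ge-3J/T$.
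- A reset decreases $\Phi$ by at most $\ln(2e^{1/2})<1.2$. There are at most $J\ell$ resets.
- A top-up from $D$ to $\eta$ increases $\Phi$ by $\ln(\eta/D)\ge(\eta-D)/\eta$.

Let $I$ be the total amount added by all top-ups. Using $\ell\ge2$, we obtain

$$I\le\eta J\big((\ell+1)\ln2+1.2\ell+3\big)\le4J\ell\eta.\tag{6}$$

**Step 2: Payments cover regret up to a martingale error.** Fix a comparator $j$ of the true candidate. Consider a round $t$ that it begins as a survivor, with budget $D_t$. Let $\mathbb E_t$ denote expectation given the past and $z_t$. Put $v_t=1-e^{-u_j(a_t,y_t)}$. The multiplicative update removes the signed amount $s_t=D_t(v_t+1/T)$ from the budget.

For $|u|\le1/2$ and $v=1-e^{-u}$, we have $u-u^2\le v$ and $v^2\le2u^2$. Therefore (3) gives

$$r_j(\pi_t,z_t)\le s_t+\xi_t,\qquad \xi_t=D_t\Big(\mathbb E_tv_t-v_t-\frac{\kappa-1}{2}\,\mathbb E_tv_t^2\Big).\tag{7}$$

Fix a cap value $M$ and let $\lambda=(\kappa-1)/(2M)$. In rounds that begin with this cap, $\lambda D_t\le(\kappa-1)/2$ and $|\lambda D_tv_t|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

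$$\mathbb E_te^{-\lambda D_tv_t}\le\exp\Big(-\lambda D_t\,\mathbb E_tv_t+\lambda D_t\frac{\kappa-1}{2}\,\mathbb E_tv_t^2\Big).$$

Thus $\mathbb E_te^{\lambda\xi_t}\le1$. Whether $j$ survives with cap $M$ is determined before the round. By the tower rule and Markov's inequality, with probability at least $1-1/(J\ell T)$,

$$\sum_{t:\ j\text{ has cap }M}\xi_t\le\frac{\ln(J\ell T)}{\lambda}=\frac M4.\tag{8}$$

There are $\ell$ cap values. With probability at least $1-1/T$, inequality (8) holds for all caps and all comparators of the true candidate.

**Step 3: Cumulative regret.** Work on this event. Let $F$ be the total amount withheld from $j$ by resets. A reset that raises the cap from $M$ to $2M$ withholds at least $M/2$. This covers the bound (8) for the new cap. The initial cap contributes $\eta/2$, so $\sum_t\xi_t\le\eta/2+F$.

The final budget satisfies $D_{\rm end}\le\eta-\sum_ts_t+I-F$. Summing (7) over the rounds that $j$ begins as a survivor gives

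$$\sum_tr_j(\pi_t,z_t)\le\tfrac32\eta+I-D_{\rm end}.$$

If $j$ is eliminated, then $D_{\rm end}>2^\ell\eta\ge T$, which covers all later rounds by (P2). In either case, (6) bounds the sum over all $T$ rounds by $5J\ell\eta$.

Outside the event, the sum is at most $T$. The expected regret equals $\mathbb E\max_j\sum_tr_j(\pi_t,z_t)$, where $j$ ranges over the comparators of the true candidate. It is therefore at most $5J\ell\eta+1$.

**Step 4: Lower bound.** Fix a learner and a tuple $(\theta^1,\dots,\theta^K)$ with disagreements $d_a$. Give action $a$ the quota

$$n_a=\Big\lceil\frac1{4K^2(d_a+1/T)}\Big\rceil.$$

Since $\sum_a(n_a-1)<T$, some action reaches its quota within $T$ rounds. Let $A$ be the first action to do so.

Generate the symbols in advance, in one independent i.i.d. sequence per action. Then $A$ is a function of the learner's random seed and the first $n_a-1$ symbols of each sequence. Squared Hellinger distance is subadditive over products and cannot increase under a common map. Hence the laws of $A$ in any two worlds of the tuple have squared Hellinger distance at most

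$$\sum_a(n_a-1)d_a\le\frac1{4K}.$$

Choose $a$ with $\mathbb P_{\theta^1}(A=a)\ge1/K$. Then

$$\sqrt{\mathbb P_{\theta^a}(A=a)}\ge\frac1{\sqrt K}-\frac1{2\sqrt K}=\frac1{2\sqrt K}.$$

All gaps are nonnegative, so the regret in world $\theta^a$ is at least

$$\frac{n_a\Delta_a(\theta^a)}{4K}\ge\frac1{16K^3}\cdot\frac{\Delta_a(\theta^a)}{d_a+1/T}.$$

Taking the supremum in (2) completes the proof. ∎

### A.3 Proof of Theorem 3

We use only that the worlds form a finite union of polytopes, on each of which all gaps and symbol probabilities are affine. For candidate games, this follows by splitting each outcome simplex according to its optimal action. Below, $\asymp$ hides positive constants that depend only on the games.

**Step 1: Reduction to simplices.** For a tuple in (2), define

$$g_a=\Delta_a(\theta^a),\qquad p_{ay}=\max_bP_a^{\theta^b}(y),\qquad \delta_{ay}=p_{ay}-\min_bP_a^{\theta^b}(y).$$

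For $0\le\delta\le p$, we have $\delta^2/(4p)\le(\sqrt p-\sqrt{p-\delta})^2\le\delta^2/p$. Hence, with $0/0=0$,

$$d_a\asymp\max_y\delta_{ay}^2/p_{ay}.\tag{9}$$

The tuples form a finite union of polytopes, and the functions $g_a,p_{ay},\delta_{ay}$ are nonnegative and piecewise affine. Cover the tuple space by finitely many simplices on which all these functions are affine.

Fix one simplex $\sigma$. Let $G_a$, $B_{ay}$ and $U_{ay}$ be the sets of its vertices at which $g_a$, $p_{ay}$ and $\delta_{ay}$, respectively, are positive. Note that $U_{ay}\subseteq B_{ay}$.

Describe a point of $\sigma$ by its barycentric coordinates $\lambda_v$, rescaled so that $\max_v\lambda_v=1$. Write $\lambda(E)=\max_{v\in E}\lambda_v$, with $\lambda(\emptyset)=0$. Since all vertex values are nonnegative,

$$g_a\asymp\lambda(G_a),\qquad p_{ay}\asymp\lambda(B_{ay}),\qquad \delta_{ay}\asymp\lambda(U_{ay}).$$

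By (2) and (9), $\rho_T\asymp\max_\sigma\rho_{T,\sigma}$. Here $\rho_{T,\sigma}$ is the supremum of those $R\ge0$ for which some such $\lambda$ satisfies

$$\lambda(G_a)\ge R/T,\qquad R\lambda_w^2\le\lambda(G_a)\,\lambda(B_{ay})\quad\text{for all }a,\ y,\ w\in U_{ay}.\tag{10}$$

**Step 2: The exponent is rational.** For $R>1$, substitute $\lambda_v=R^{-e_v}$, where $e_v\in[0,\infty]$. Write $e(E)=\min_{v\in E}e_v$, with $e(\emptyset)=\infty$. The normalization and the second family of constraints in (10) become

$$\min_ve_v=0,\qquad 2e_w\ge1+e(G_a)+e(B_{ay})\quad\text{for all }a,\ y,\ w\in U_{ay}.\tag{11}$$

This system involves neither $R$ nor $T$. The first family becomes $R^{1+\max_ae(G_a)}\le T$.

Let $q$ be the infimum of $\max_ae(G_a)$ over all simplices and all solutions of (11), with $q=\infty$ if there is no solution. Then

$$1+\rho_T\asymp T^{\alpha},\qquad \alpha=\frac1{1+q}.$$

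To compute $q$, choose a simplex, its infinite coordinates, a zero coordinate, and a minimizing vertex in each nonempty $G_a$ and $B_{ay}$. Every consistent choice with finite objective gives a linear program with integer coefficients, whose objective is bounded below. There are finitely many choices. Thus either $q=\infty$ and $\alpha=0$, or $q$ is rational and attained.

**Step 3: Exponents above one half.** Suppose that $\alpha>1/2$, so that $q<1$, and let $e$ attain $q$. Define

$$\mathcal Q=\{1-2^{-m}:m\ge0\}=\{0,\tfrac12,\tfrac34,\dots\}.$$

For $x<1$, let $\psi(x)$ be the largest element of $\mathcal Q$ not exceeding $x$. For $x\ge1$, let $\psi(x)=\infty$. Put $e'_v=\psi(e_v)$. Since $\psi$ is nondecreasing, $e'(E)=\psi(e(E))$ for every vertex set $E$.

We claim that $e'$ satisfies (11). Its minimum is zero, and every constraint with $e_w\ge1$ holds trivially. If $e_w<1$, then

$$e(G_a)+e(B_{ay})\le2e_w-1<1.$$

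Thus $e'(G_a)$ and $e'(B_{ay})$ belong to $\mathcal Q$ and have sum less than one. Every nonzero element of $\mathcal Q$ is at least $1/2$, so one of the two is zero. Since $\mathcal Q$ is closed under $x\mapsto(1+x)/2$, the number

$$\tfrac12\big(1+e'(G_a)+e'(B_{ay})\big)$$

belongs to $\mathcal Q$. It is at most $e_w$, and hence at most $\psi(e_w)=e'_w$. This proves the claim.

The objective value of $e'$ is $\psi(q)\le q$. Optimality forces $q=\psi(q)=1-2^{-m}$ for some $m$. Therefore $\alpha=1/(2-2^{-m})=\alpha_m$. ∎

### A.4 Proof of Theorem 4

**Step 1: Finitely many mixed actions suffice.** This reduction is known [16], and we include its proof. Each class $\{x':x'\equiv x\}$ is a polytope $\{x'\ge0:Hx'=Hx\}$ for one fixed matrix $H$. The direction of an edge is determined by the support of its relative interior. Thus all these polytopes have edge directions in one finite set $\mathcal E$.

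A vertex maximizes a linear function exactly when no incident edge improves it. Consequently, the vertices maximizing $L(\pi,\cdot)$ over a given class depend only on the signs of $L(\pi,f)$ for $f\in\mathcal E$. Subdivide the action simplex by the hyperplanes $L(\pi,f)=0$, and triangulate. On each resulting simplex, $\bar L(\cdot,x)$ is affine for every $x$.

Let $\Pi$ be the set of vertices of this triangulation. It contains the pure actions, and $V(x)=\min_{v\in\Pi}\bar L(v,x)$. By linear programming duality, each $\bar L(v,\cdot)$ is a minimum of finitely many linear functions. Hence $V=\min_j\varphi_j$ for finitely many linear functions $\varphi_j$.

Define a *derived problem* with action set $\Pi$. Playing $v$ means drawing $a\sim v$ and observing the symbol $(a,y)$. The worlds are the outcome distributions $x$, with gaps

$$\Delta_v(x)=\bar L(v,x)-V(x)\ge0.$$

These gaps are continuous and piecewise affine. Let $\rho_T$ be the quantity (1) for this problem. Appendix A.3 applies to it.

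**Step 2: Upper bound.** Use one comparator for each $\varphi_j$, with outcome set $Z$ and

$$r_j(v,z)=L(v,z)-\varphi_j(z).$$

Since $L\le\bar L$ and $\varphi_j\ge V\ge0$, properties (P1) and (P2) hold. Moreover, $T\,V(\bar z)=\min_j\sum_t\varphi_j(z_t)$. Rustichini's regret is therefore $\mathbb E\max_j\sum_tr_j(\pi_t,z_t)$. Steps 1–3 of Appendix A.2 bound it by $O((1+\rho_T)\log^2T)$.

**Step 3: Lower bound.** By Kuhn's theorem [7], any learner is equivalent to one that draws $a_t$ from a distribution $\pi_t$ determined by its past actions and symbols. Write $\pi_t$ as a mixture of the vertices of a simplex containing it. Drawing a vertex $v_t$ from this mixture and then $a_t\sim v_t$ defines a learner for the derived problem.

Fix a world $x$. In round $t$, let the opponent choose $x_t\equiv x$ maximizing $L(\pi_t,\cdot)$ and draw $z_t\sim x_t$. The observations then have exactly the law they have in world $x$. Since $\bar L(\cdot,x)$ is affine on each simplex,

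$$\mathbb E\,L(a_t,z_t)=\mathbb E\,\bar L(\pi_t,x)=\mathbb E\,\bar L(v_t,x).$$

Also $\mathbb E\bar z\equiv x$, so concavity gives $\mathbb EV(\bar z)\le V(x)$. Rustichini's regret is thus at least $\mathbb E\sum_t\Delta_{v_t}(x)$. Step 4 of Appendix A.2 yields $R_T^{\rm Rus}\ge\rho_T/(16|\Pi|^3)$.

**Step 4: Excluding the exponent one.** Suppose that $\rho_T\ge2cT$ for some $c>0$ and all large $T$. Then there are tuples with $\Delta_v(x^v)\ge c$ and $d_v\le1/(cT)$ for every $v\in\Pi$. By compactness, some tuple has $\Delta_v(x^v)\ge c$ and $d_v=0$ for every $v$. Its worlds are all equivalent, so they share one gap vector. That vector has a zero entry, a contradiction. ∎

### A.5 Proof of Proposition 5

For a world, let $t_k=\mathbb E[z_k^+-z_k^-]$. For a tuple, let $g_a=\Delta_a(\theta^a)$.

**Part 1.** In the first candidate, action $(1,-)$ always has zero loss. In the second, action $(1,+)$ does. In both candidates,

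$$\Delta_{(0,\pm)}=1,\qquad \Delta_{(k,\pm)}=[\pm t_k]_+\quad(k\ge1).\tag{12}$$

*Upper bound.* Consider a tuple whose value in (2) is $R>0$, and put $\gamma_k=\max\{g_{(k,+)},g_{(k,-)}\}$. For $k\ge1$, both gaps are positive, so $t_k$ takes both signs in the tuple. Hence $\gamma_k$ is at most the range of $t_k$. Total variation distance is at most $h$, so

$$\gamma_k\le\sqrt{d_{(k-1,+)}}+\sqrt{d_{(k-1,-)}}\le2\sqrt{\gamma_{k-1}/R}.$$

Since $\gamma_0=1$, induction gives $\gamma_m\le(4/R)^{1-2^{-m}}$. Together with $R\le T\gamma_m$, this gives $R\le4T^{\alpha_m}$.

*Lower bound.* Put $R=T^{\alpha_m}$ and $\tau_k=R^{-(1-2^{-k})}$. Then $\tau_{k+1}^2=\tau_k/R$ and $1/T=\tau_m/R$.

For $k\ge1$, let $\theta^{(k,\pm)}$ give $z_k^\pm$ mean $(1+\tau_k)/2$ and every other bit mean $1/2$. Let $\theta^{(0,\pm)}$ give every bit mean $1/2$. Couple each pair of bits monotonically, so that each world belongs to one of the candidates.

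For $k<m$ we have $d_{(k,\pm)}\le\tau_{k+1}^2$, and $d_{(m,\pm)}=0$. Every ratio in (2) is therefore at least

$$\frac{\tau_k/2}{2\tau_k/R}=\frac R4.$$

**Part 2.** Two outcome distributions are equivalent exactly when all bits have the same means. For every action, $(m+1)L(a,z)$ is a constant minus a sum of terms of the form $[z_k^+-z_k^-]_+$ and $[z_k^--z_k^+]_+$. Given the means, the monotone coupling minimizes the expectations of all these terms simultaneously.

Thus $\bar L(\cdot,x)$ is affine on the whole action simplex, and Appendix A.4 applies with $\Pi$ equal to the pure actions. The derived gaps are those in (12), divided by $m+1$. The proof of Part 1 used only (12) and the bit means, so again $\rho_T=\Theta(T^{\alpha_m})$.

**Part 3.** Formula (12) still holds. A tuple of value $R>0$ contains worlds from both candidates, so each bit has mean zero in some world of the tuple. Since $g\le h^2(\mathrm{Ber}(0),\mathrm{Ber}(g))\le2g$,

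$$g_{(k,\pm)}\le d_{(k-1,\pm)}\le g_{(k-1,\pm)}/R.$$

Hence $R\le Tg_{(m,+)}\le TR^{-m}$, which gives $R\le T^{1/(m+1)}$.

Conversely, put $R=T^{1/(m+1)}$. For $k\ge1$, let $\theta^{(k,\pm)}$ give $z_k^\pm$ mean $R^{-k}$ and all other bits mean zero. Let all bits vanish in $\theta^{(0,\pm)}$. Every ratio in (2) is at least $R^{-k}/(2R^{-k-1}+R^{-m-1})\ge R/3$. ∎
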